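\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Kalman--Bucy Filtering with Independently Moving Sensors:\\
Two-Sided Covariance Bounds and the Cost of Randomized Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kalman--Bucy filter fed by $N$ randomly located sensors has a random error covariance. Wang, Agrawal and Panagou bounded its expectation from above by the Riccati solution $\Delta_N$ for the averaged information matrix, under a conditional-mean hypothesis. We show that, starting from a deterministic positive definite covariance, this hypothesis holds only if the information matrix is not random, and we prove a bound that does without it. If the sensors move independently of one another and of the signal and noise, and share a location distribution, then the expected covariance lies between $\Delta_N$ and $\Delta_{m_N}$ in the Loewner order. The effective number of sensors $m_N\le N$ is given by a scalar recursion. Each trajectory may have arbitrary temporal dependence, and for stable dynamics the bound is uniform in time. We apply the result, without a grid, to separable Gaussian fields with an exponential temporal kernel and a continuous spatial kernel, sampled from a fixed distribution of full support. If the averaged model needs $m_*$ sensors to reach a clarity target, the true requirement is $(1+o(1))m_*$ as the target tends to one. For the exponential spatial kernel on a rectangle, with uniform locations redrawn every $\Delta t$, the excess over $m_*$ has exact order $\min\{\Delta t,l_t\}\,m_*^{2/3}$ up to rounding, where $l_t$ is the correlation time of the field.
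\end{abstract}

\section{Introduction}

The accuracy of a Kalman--Bucy filter is determined by a Riccati equation, which can be solved before any data are collected. When the sensors move at random, the coefficients of this equation are random too, and the expected covariance satisfies no closed equation. A designer can average the information matrix over the sensor locations and solve the resulting deterministic equation. This treats each sensor as if it were spread over the whole domain at every instant, which raises the following question:
\emph{How many real sensors are needed to match the accuracy that the averaged model predicts?}

Wang, Agrawal and Panagou \cite[Thm.~4]{wang} proved that the averaged Riccati solution is an upper bound on the expected covariance, provided that the information matrix $G(t)$ and the covariance $\Sigma(t)$ satisfy $\E[G(t)\mid\Sigma(t)]=\bar G$ for a constant $\bar G$. From this they derived a rule for choosing the number of sensors in field estimation. They left temporally correlated trajectories and non-uniform sampling open. Their hypothesis turns out to be very restrictive. Imposed from a deterministic positive definite initial covariance, it forces $G(t)=\bar G$ (Proposition~\ref{prop:rigid}). An upper bound for truly random sensing must therefore contain a correction.

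We show that it is enough to correct the number of sensors. The usual proofs advance in time, and need the next measurement to be independent of the current covariance. We instead add one sensor at a time, together with its entire trajectory. Independence is then needed only between sensors. Each new sensor is worth a fraction of an averaged sensor, and this fraction grows as the earlier sensors reduce the uncertainty.

The paper makes three contributions.
\begin{itemize}
\item For $N$ independent sensors with a common, possibly time-varying, location distribution, we prove $\Delta_N\preceq\E\Sigma\preceq\Delta_{m_N}$ (Theorem~\ref{thm:main}). No Markov, stationarity or mixing property is required. For stable dynamics the relative width of this bracket is at most proportional to the correlation time of the motion. In fixed dimension it is also $O(N^{-1}\log N)$ for every motion, if the information at each location is dominated by a multiple of the average (Corollary~\ref{cor:rates}).
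\item For separable Gaussian fields with an exponential temporal kernel, a continuous spatial kernel and a fixed sampling distribution of full support, we bound the expected steady-state clarity from both sides. This determines the required number of sensors up to a factor $1+o(1)$ for high targets, uniformly over such motions (Theorems~\ref{thm:clarity} and~\ref{thm:count}).
\item For Mat\'ern spatial kernels of smoothness $\alpha<d/2$ on a box in $\R^d$, with sampling density bounded above and below, we bound the number of additional sensors. We prove a matching lower bound for static and periodically redrawn locations (Theorem~\ref{thm:sharp}). The planar kernel used in \cite{wang} belongs to this class.
\end{itemize}

\section{Literature Review}

Upper bounds on the expected covariance are well developed when the sensing process has no memory. Sinopoli et al.~\cite{sinopoli} treated independent packet losses, and Gupta et al.~\cite{gupta} treated sensors drawn independently at each step. Ahdab et al.~\cite{ahdab} obtained an analogous bound for Poisson measurement times. Choe and Han~\cite{choe} recently complemented it, in the same Poisson model, with a lower bound given by the averaged-information Riccati equation, and examined the width of the bracket numerically. The left inequality in Theorem~\ref{thm:main} is the counterpart of their lower bound. It is a consequence of convexity, like the scheduling bound of Le Ny et al.~\cite{leny}. Our contribution is the upper bound for trajectories with memory, and the size of the gap.

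Particular forms of memory have also been studied. Markov switching leads to coupled Riccati equations \cite{costa}, with one equation for each joint configuration of the sensors. For sensors drawn once and then kept fixed, Calle and Bopardikar~\cite{calle} used matrix concentration to bound the steady-state covariance of a finite-dimensional system with high probability. Theorem~\ref{thm:main} bounds the expectation for static, Markov and non-Markov motion by a single Riccati solution, and it extends to fields with infinitely many modes.

For fields that do not change in time, the corresponding problem concerns the learning curve of Gaussian process regression. Averaging the information gives the lower bound of Opper and Vivarelli~\cite{opper}. Sollich and Halees~\cite{sollich} proposed, as an approximation, to evaluate that bound at an effective sample size defined by a log-determinant equation. Our effective number of sensors follows their idea (see Remark~\ref{rem:logdet}). Rigorous bounds on expected inverses were given by Cohen et al.~\cite{cohen}, who add rank-one samples one at a time, and by Mourtada and Rosasco~\cite{mourtada}, who bound a trace. Our induction is of the same kind as that in \cite{cohen}, but each summand is the information operator of a whole trajectory. Its basic step combines the variational formula for parallel sums \cite{anderson} with the device, going back to Nahi~\cite{nahi}, of treating a fluctuating measurement matrix as extra noise. The function $\ell$ below is a maximal ridge leverage score, as in \cite{bach}.

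\section{Problem Formulation}

The state $x(t)\in\R^n$ obeys
\begin{equation}
dx=Ax\,dt+dw,
\end{equation}
where $w$ is a Wiener process with incremental covariance $Q_c\succeq0$. It is observed on a window $\Ic$ of one of two kinds. In the \emph{transient case}, $\Ic=[0,T]$, the matrix $A$ is arbitrary, and $x(0)\sim\mathcal N(0,\Sigma_0)$ is independent of $w$. In the \emph{steady-state case}, $\Ic=(-\infty,T]$, the matrix $A$ is Hurwitz, and $x$ is stationary.

Sensor $j\in\{1,\dots,N\}$ follows a trajectory $r_j(t)$ in a compact set $D\subset\R^d$ and records
\begin{equation}
dy_j=h(r_j(t))\,x(t)\,dt+dv_j .
\end{equation}
Here $h$ is a bounded Borel matrix function, and the $v_j$ are standard Wiener processes, independent of each other and of $x$. The noise intensity has been absorbed into $h$. The trajectories are known to the filter.

\begin{assum}\label{as:ind}
The trajectories are measurable processes, independent of one another and of the signal and noise. For each $t$, the locations $r_j(t)$ have a common law $\mu_t$.
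\end{assum}

This assumption is in force throughout, and $\E$ denotes expectation over the trajectories. Different sensors may follow different laws of motion. A network with dependent trajectories, measurement matrix $H$ and noise intensity $V_c$ can be treated as one vector-valued sensor, with $N=1$ and $h=V_c^{-1/2}H$.

Put $g(p)=h(p)^\top h(p)$, $G(t)=\sum_jg(r_j(t))$ and $\bar g(t)=\int g\,d\mu_t$, and write
\[
\Ric_G(\Sigma)=A\Sigma+\Sigma A^\top+Q_c-\Sigma G\Sigma .
\]
The filter covariance $\Sigma$, and the covariance $\Delta_m$ for a real number $m\ge0$ of averaged sensors, solve
\begin{equation}
\dot\Sigma=\Ric_{G(t)}(\Sigma),\qquad \dot\Delta_m=\Ric_{m\bar g(t)}(\Delta_m).
\end{equation}
In the transient case both start from $\Sigma_0$. In the steady-state case both start from the stationary covariance at a time that is sent to $-\infty$. We seek bounds on $\bar\Sigma(t)=\E\Sigma(t)$. In this notation, \cite[Thm.~4]{wang} states that $\bar\Sigma\preceq\Delta_N$ in the transient case if $\bar G=N\bar g$ is constant and
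\begin{equation}\label{eq:old}
\E[G(t)\mid\Sigma(t)]=\bar G\quad\text{for almost every }t .
\end{equation}

Our bound involves two constants, neither of which restricts the model. The first measures the memory of the signal. It is any matrix $S\succ0$ such that
\begin{equation}\label{eq:S}
\Var\int_\Ic b(t)^\top x(t)\,dt\le\int_\Ic b(t)^\top Sb(t)\,dt
\end{equation}
for all square-integrable $b$ of compact support. By Schur's test, $S=s_0I$ will do for any positive $s_0\ge\sup_t\int_\Ic\|\Cov(x(t),x(s))\|\,ds$. Thus $S$ always exists, and it can be chosen independently of $T$ when $A$ is Hurwitz.

The second is a \emph{correlation time} $\tau\in[0,\infty]$ of the motion. We require a symmetric measurable $\rho\ge0$ such that
\begin{equation}\label{eq:tau}
|\Cov(Y,Z)|\le\rho(t,s)\sqrt{\Var Y\,\Var Z},\qquad \sup_t\int_\Ic\rho(t,s)\,ds\le\tau,
\end{equation}
whenever $Y$ and $Z$ are bounded Borel functions of $g(r_j(t))$ and $g(r_j(s))$, respectively, for some $j$. The value $\tau=\infty$ is always admissible. If locations are redrawn independently every $\Delta t$ and held in between, as in the continuous-time sensing model of \cite[Sec.~5]{wang}, we may take $\tau=\Delta t$. For a stationary reversible Markov motion with spectral gap $\gamma$, we may take $\tau=2/\gamma$.

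\section{Two-Sided Bounds on the Expected Covariance}

\subsection{The Effective Number of Sensors}

Taking suprema over $t\in\Ic$ and $p\in D$, define
\begin{equation}\label{eq:eps}
\begin{gathered}
\ell(m)=\sup\big\|h(p)\big(S^{-1}+m\bar g(t)\big)^{-1}h(p)^\top\big\|,\qquad
V(m)=\sup\big\|h(p)\Delta_m(t)h(p)^\top\big\|,\\
\eps(m)=\min\{\ell(m),\,\tau V(m)\},
\end{gathered}
\end{equation}
with $\eps=\ell$ if $\tau=\infty$. These functions are finite and nonincreasing. Informally, $\eps(m)$ is the signal-to-noise ratio that one more sensor can accumulate before either the estimation error or its own location decorrelates.

We begin with four lemmas. Let $\Hc$ be the closed linear span of the Gaussian variables $x_i(t)$, $t\in\Ic$, with covariance as inner product. For $u\in\Hc$, let $\xi_u(t)$ be the vector with entries $\ip{u}{x_i(t)}$. For a bounded measurable function $M(t)\succeq0$, define the positive operator $X[M]$ on $\Hc$ by
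\[
\ip{u}{X[M]u}=\int_\Ic\xi_u(t)^\top M(t)\,\xi_u(t)\,dt .
\]

\begin{lem}\label{lem:path}\textbf{[Path-Space Form]}
Every $u\in\Hc$ satisfies $\int_\Ic\xi_u^\top S^{-1}\xi_u\,dt\le\|u\|^2$, so $X[M]$ is bounded. Given observations on $\Ic$ with deterministic information matrix $M(t)$, the posterior variance of $u$ is $\ip{u}{(I+X[M])^{-1}u}$.
\end{lem}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

Set
\[
X_j=X[g(r_j(\cdot))],\qquad \bar X=X[\bar g],\qquad W_j=X_j-\bar X,\qquad P_m=(I+m\bar X)^{-1}.
\]
The $X_j$ are independent and uniformly bounded, with common mean $\bar X$. For $u=c^\top x(T)$, Lemma~\ref{lem:path}, applied conditionally on the trajectories, gives
\begin{equation}\label{eq:rep}
c^\top\Sigma(T)c=\Big\langle u,\Big(I+\sum_{j=1}^NX_j\Big)^{-1}u\Big\rangle,\qquad c^\top\Delta_m(T)c=\ip{u}{P_mu}.
\end{equation}

\begin{lem}\label{lem:fluct}\textbf{[Fluctuation of One Trajectory]}
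For all $j$ and $m\ge0$,
\[
X_j\preceq\ell(m)P_m^{-1}\qquad\text{and}\qquad\E[W_jP_mW_j]\preceq\eps(m)\bar X .
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:fluct}.\end{proof}

\begin{lem}\label{lem:step}\textbf{[Adding One Sensor]}
Let $B\succeq I$ be a bounded random operator, independent of $X_j$, with $\E B^{-1}\preceq P_m$. Then
\[
\E(B+X_j)^{-1}\preceq P_{m+\zeta},\qquad \zeta=\frac1{1+\eps(m)} .
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

\begin{lem}\label{lem:jensen}\textbf{[Jensen's Inequality with a Remainder]}
Let $B_0\succeq I$ be bounded and deterministic, and let $P=(B_0+N\bar X)^{-1}$. For every $u\in\Hc$,
\[
\E\Big\langle u,\Big(B_0+\sum_{j=1}^NX_j\Big)^{-1}u\Big\rangle\ge\ip{u}{Pu}+\frac1{1+\ell(N)}\sum_{j=1}^N\E\|P^{1/2}W_jPu\|^2 .
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:jensen}.\end{proof}

\begin{thm}\label{thm:main}\textbf{[Two-Sided Covariance Bound]}
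Under Assumption~\ref{as:ind}, define
\begin{equation}\label{eq:rec}
m_0=0,\qquad m_{j+1}=m_j+\frac1{1+\eps(m_j)} .
\end{equation}
Then, for all $N\ge1$ and $t\in\Ic$,
\begin{equation}\label{eq:main}
\Delta_N(t)\preceq\bar\Sigma(t)\preceq\Delta_{m_N}(t)\preceq\frac N{m_N}\,\Delta_N(t).
\end{equation}
Moreover, let
\begin{equation}
\Lambda(m)=\int_0^m\eps(s)\,ds+\log\big(1+\eps(0)\big).
\end{equation}
Then $m_N\ge\max\{N-\Lambda(N),\,N/(1+\eps(0))\}$, and $m_N\ge m$ whenever $N\ge m+\Lambda(m)$.
\end{thm}

\begin{proof}
Cutting the window at $t$ preserves \eqref{eq:S} and \eqref{eq:tau} and does not increase $\ell$ or $V$. The lemmas then hold with the same $\ell$ and $\eps$, so we may take $t=T$.

The first inequality in \eqref{eq:main} follows from \eqref{eq:rep} and Lemma~\ref{lem:jensen} with $B_0=I$. For the second, put $B_j=I+X_1+\dots+X_j$. We have $B_0^{-1}=P_{m_0}$, and $B_j$ is independent of $X_{j+1}$. By Lemma~\ref{lem:step} and induction, $\E B_j^{-1}\preceq P_{m_j}$ for every $j\le N$, and \eqref{eq:rep} applies. The third inequality follows from $I+m_N\bar X\succeq(m_N/N)(I+N\bar X)$, which holds because $m_N\le N$.

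It remains to estimate $m_N$. Write $\eps_j=\eps(m_j)$ and $\zeta_j=m_{j+1}-m_j=1/(1+\eps_j)$. Then
\begin{subequations}
\begin{align}
N-m_N&=\sum_{j<N}\zeta_j\eps_j
=\sum_{j<N}\zeta_j\eps_{j+1}+\sum_{j<N}\frac{\eps_j-\eps_{j+1}}{1+\eps_j}\label{eq:a}\\
&\le\int_0^{m_N}\eps(s)\,ds+\sum_{j<N}\log\frac{1+\eps_j}{1+\eps_{j+1}}\ \le\ \Lambda(m_N).\label{eq:b}
\end{align}
\end{subequations}
Here \eqref{eq:a} uses $1-\zeta_j=\zeta_j\eps_j$, and \eqref{eq:b} uses the monotonicity of $\eps$ and the inequality $1-1/z\le\log z$. Since $\Lambda$ is nondecreasing, $m_N\ge N-\Lambda(N)$. Since $m+\Lambda(m)$ is strictly increasing, $N\ge m+\Lambda(m)$ implies $m_N\ge m$. Finally, every $\zeta_j$ is at least $1/(1+\eps(0))$.
\end{proof}

\begin{cor}\label{cor:rates}
For all $t\in\Ic$ the following hold.
\begin{enumerate}
\item[(a)] If $\tau<\infty$, then $0\preceq\bar\Sigma(t)-\Delta_N(t)\preceq\tau V(0)\Delta_N(t)$.
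\item[(b)] If $g(p)\preceq\chi\bar g(t)$ for some $\chi>0$ and all $p$ and $t$, then for every motion
\[
N-m_N\le\chi\log\big(1+N\ell(0)/\chi\big)+\log\big(1+\ell(0)\big).
\]
\end{enumerate}
If $A$ is Hurwitz, $V(0)$ and $\ell(0)$ can be bounded independently of $T$.
\end{cor}

\begin{proof}
Part (a) follows from $N/m_N\le1+\eps(0)$. For (b), we may assume $\ell(0)>0$. Then $S^{-1}+m\bar g\succeq(1/\ell(0)+m/\chi)\,g(p)$, so $\ell(m)\le(1/\ell(0)+m/\chi)^{-1}$, and we integrate. For Hurwitz $A$, both $S$ and the prior covariance $\Delta_0(t)$ are bounded independently of $T$.
\end{proof}

For uniform sampling from $N_g$ grid points, (b) holds with $\chi=N_g$. We next compare Theorem~\ref{thm:main} with the bound obtained under \eqref{eq:old}.

\begin{prop}\label{prop:rigid}
Consider the transient case with $\Sigma_0\succ0$ and constant $\bar G=N\bar g$. Then \eqref{eq:old} holds if and only if $G(t)=\bar G$ almost surely for almost every $t$.
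\end{prop}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

\begin{rem}
In the setting of Proposition~\ref{prop:rigid}, a network satisfying \eqref{eq:old} is a single vector-valued sensor with $\tau=0$. Thus \cite[Thm.~4]{wang} is the case $\eps=0$ of Theorem~\ref{thm:main}, in which all four terms of \eqref{eq:main} coincide.
\end{rem}

\begin{rem}
For unstable $A$, the number $m_N$ depends on $T$, and under Assumption~\ref{as:ind} alone this is unavoidable. Take a scalar system with $A>0$ and $\Sigma_0>0$, and static sensors each of which has $h=0$ with probability $1/2$. Then $\bar\Sigma(t)\ge2^{-N}e^{2At}\Sigma_0$, whereas $\Delta_m$ stays bounded for every $m>0$.
\end{rem}

\subsection{Closed Form for Isotropic Dynamics}

Both sides of \eqref{eq:main} solve the same Riccati equation with different values of $m$. The explicit solution of \cite[Thm.~7]{wang} therefore serves for both. We state it for a normalized state and allow infinitely many coordinates. Let
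\[
\varphi(y)=\frac{2}{1+\sqrt{1+y}} .
\]

\begin{prop}\label{prop:closed}\textbf{[Closed Form of the Bounds]}
Let $\Ic=(-\infty,0]$ and $\mu_t=\mu$. Let $x$ have finitely or countably many independent stationary Gaussian coordinates, each with covariance $e^{-a|t-s|}$, $a>0$. Suppose that $h(p)=(h_i(p))_i$ is a row with $\sup_p\sum_ih_i(p)^2<\infty$, and that $\bar g=\diag(\lambda_i)$. Then Lemmas~\ref{lem:path}--\ref{lem:jensen} and Theorem~\ref{thm:main} hold with $S=(2/a)I$, and
\[
\Delta_m=\diag(\delta_i),\qquad \ell(m)=\sup_p\sum_i\frac{h_i(p)^2}{a/2+m\lambda_i},\qquad V(m)=\sup_p\sum_i\delta_ih_i(p)^2,
\]
where $\delta_i=\varphi(2m\lambda_i/a)$. For $y=P_mx_i(0)$, the only nonzero entry of $\xi_y(t)$ is the $i$th, and it equals
\begin{equation}\label{eq:profile}
\delta_ie^{b_it},\qquad b_i=\sqrt{a^2+2am\lambda_i}.
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{app:closed}.\end{proof}

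\section{Application to Field Estimation}

\subsection{Field and Sensing Model}

Let $f$ be a centered Gaussian field on $\R\times D$ with covariance $e^{-|t-t'|/l_t}k(p,p')$, where $k$ is continuous and positive semidefinite. Sensor $j$ records
\[
dy_j=f(t,r_j(t))\,dt+\sigma_c\,dv_j,\qquad t\le0,
\]
with $\sigma_c>0$. Throughout this section, Assumption~\ref{as:ind} holds with a fixed law $\mu$ whose support is $D$. This law need not be uniform. The set $D$ may be a continuum or a finite grid.

By Mercer's theorem, $k(p,p')=\sum_i\nu_i\psi_i(p)\psi_i(p')$ uniformly on $D\times D$, where $\nu_1\ge\nu_2\ge\dots>0$ and the $\psi_i$ are continuous and orthonormal in $L^2(\mu)$. Hence $f(t,p)=\sum_i\sqrt{\nu_i}\,\psi_i(p)x_i(t)$, and Proposition~\ref{prop:closed} applies with
\[
a=1/l_t,\qquad h_i=\sqrt{\nu_i}\,\psi_i/\sigma_c,\qquad \lambda_i=\nu_i/\sigma_c^2 .
\]
Put $\kappa=2l_t/\sigma_c^2$. With $m$ averaged sensors, the posterior variance of $u_p=f(0,p)$ is
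\[
\Delta^\Pi_m(p)=\sum_i\nu_i\psi_i(p)^2\varphi(\kappa m\nu_i),
\]
and the functions in \eqref{eq:eps} become
\begin{equation}\label{eq:field}
\ell(m)=\sup_p\sum_i\frac{\kappa\nu_i\psi_i(p)^2}{1+\kappa m\nu_i},\qquad V(m)=\frac1{\sigma_c^2}\sup_p\Delta^\Pi_m(p).
\end{equation}

\subsection{Bounds on Expected Clarity}

The clarity of a Gaussian variable with variance $z$ is $1/(1+z)$ \cite{agrawal}. Let $\Pi(p)$ be the posterior variance of $u_p$ with the $N$ real sensors. Fix a probability measure $\omega$ on $D$ for spatial averaging, and set
\[
\bar q_N=\E\int_D\frac{\omega(dp)}{1+\Pi(p)},\qquad q(m)=\int_D\frac{\omega(dp)}{1+\Delta^\Pi_m(p)} .
\]

\begin{thm}\label{thm:clarity}\textbf{[Two-Sided Clarity Bound]}
For every $N\ge1$,
\[
q(m_N)\le\bar q_N\le q(N)-R_N,
\]
where, with $k_{\max}=\max_pk(p,p)$,
\begin{equation}\label{eq:R}
R_N=\frac{1}{(1+\ell(N))(1+k_{\max})^3}\sum_{j=1}^N\int_D\E\|P_N^{1/2}W_jP_Nu_p\|^2\,\omega(dp)\ \ge0 .
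\end{equation}
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} gives $\E\Pi(p)\le\Delta^\Pi_{m_N}(p)$. The function $1/(1+z)$ is convex and decreasing, so the lower bound follows from Jensen's inequality.

For the upper bound, fix $p$ and write $u=u_p$ and $z=\ip{u}{P_Nu}=\Delta^\Pi_N(p)\le k_{\max}$. By the Sherman--Morrison formula,
\[
1-\frac1{1+\Pi(p)}=\Big\langle u,\Big(I+u\otimes u+\sum_jX_j\Big)^{-1}u\Big\rangle .
\]
Apply Lemma~\ref{lem:jensen} with $B_0=I+u\otimes u$. The operator $P=(P_N^{-1}+u\otimes u)^{-1}$ satisfies $Pu=P_Nu/(1+z)$. Also $P\succeq P_N/(1+z)$, because $u\otimes u\preceq zP_N^{-1}$ by Cauchy--Schwarz. Therefore
\[
1-\E\frac1{1+\Pi(p)}\ge1-\frac1{1+z}+\frac{\sum_j\E\|P_N^{1/2}W_jP_Nu\|^2}{(1+\ell(N))(1+z)^3}.
\]
Integrate with respect to $\omega$.
\end{proof}

\begin{rem}
When $\omega=\mu$, a further use of Jensen's inequality gives
\[
\bar q_N\ge\Big(1+\sum_i\nu_i\varphi(\kappa m_N\nu_i)\Big)^{-1}.
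\]
For uniform $\mu$, this is the grid-independent expression of \cite{wang} with the sensing parameter $N/\sigma_c^2$ replaced by $m_N/\sigma_c^2$. The replacement makes that expression a guarantee for random trajectories. With the parameters used there ($\Delta t=0.02$, $k_{\max}=4$, $\sigma_c^2=0.2$), we have $\eps(0)\le0.4$, so each sensor counts for at least $5/7$ of an averaged sensor.
\end{rem}

\subsection{Required Number of Sensors}

Suppose an infinite sequence of trajectories satisfies Assumption~\ref{as:ind} with a common correlation time $\tau\in[0,\infty]$, and the first $N$ are deployed. Fix a target $q_{\rm target}\in(q(0),1)$. The function $q$ is then continuous and strictly increasing, with limit $1$. Define the predicted and the true requirement by
\[
q(m_*)=q_{\rm target},\qquad N_*=\min\{N:\bar q_N\ge q_{\rm target}\}.
\]

\begin{thm}\label{thm:count}\textbf{[Sensor Requirement]}
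We have
\begin{equation}\label{eq:count}
m_*\le N_*\le\lceil m_*+\Lambda(m_*)\rceil .
\end{equation}
As $q_{\rm target}\to1$, the ratio $N_*/m_*$ tends to $1$, uniformly over all motions satisfying Assumption~\ref{as:ind} with the given law $\mu$.
\end{thm}

\begin{proof}
If $N<m_*$, then $\bar q_N\le q(N)<q_{\rm target}$. If $N\ge m_*+\Lambda(m_*)$, then $m_N\ge m_*$ by Theorem~\ref{thm:main}, so $\bar q_N\ge q(m_N)\ge q_{\rm target}$. This proves \eqref{eq:count}.

The series for $\ell$ in \eqref{eq:field} is dominated termwise by the uniformly convergent series $\kappa\sum_i\nu_i\psi_i(p)^2$, and each term tends to zero uniformly in $p$ as $m\to\infty$. Hence $\ell(m)\to0$, and
\[
\Lambda(m)\le\int_0^m\ell(s)\,ds+\log(1+\ell(0))=o(m).
\]
This bound does not depend on the motion. Finally, $m_*\to\infty$ as $q_{\rm target}\to1$.
\end{proof}

\begin{rem}
The inequality $\bar q_N\le q(N)$ uses only $\E G(t)=N\bar g$, as one sees by taking $\zeta=0$ in Appendix~\ref{app:jensen}. Jointly planned trajectories with average occupancy $\mu$, chosen independently of the signal and noise, therefore also need at least $m_*$ sensors. Such coordination saves fewer than $\Lambda(m_*)+1$ sensors.
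\end{rem}

\begin{rem}\label{rem:logdet}
Suppose the sum defining $\ell$ does not depend on $p$, as for an isotropic kernel on a sphere with uniform $\mu$. Then $\int_0^m\ell=\sum_i\log(1+\kappa m\nu_i)$. This has the form of the shift in sample size in the ``upper continuous'' approximation of \cite{sollich} for static regression.
\end{rem}

\subsection{Exact Order of the Correction}

We now show that the term $\Lambda(m_*)$ has the right order for rough fields, in both the target and the correlation time.

\begin{assum}\label{as:mat}
The set $D$ is a box in $\R^d$ with nonempty interior, and $k$ is a Mat\'ern kernel of smoothness $0<\alpha<d/2$. The measures $\mu$ and $\omega$ have densities that are bounded and bounded away from zero.
\end{assum}

Write
\[
\beta=\frac d{d+2\alpha}\in\Big(\frac12,1\Big),\qquad \hat\tau=\min\{1,\tau/l_t\}.
\]
Below, $c$ and $C$ are positive constants that depend only on $D,k,l_t,\sigma_c,\mu,\omega$ and may change from line to line. We say that the sensors are \emph{redrawn with period $\tau$} if each holds its location on consecutive deterministic intervals of length $\tau$, with independent locations of law $\mu$ on different intervals. The value $\tau=\infty$ means static sensors.

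\begin{lem}\label{lem:matern}
Under Assumption~\ref{as:mat}, $c\,i^{-1/\beta}\le\nu_i\le C\,i^{-1/\beta}$ for all $i$. Moreover,
\[
\ell(m)+V(m)\le Cm^{\beta-1}\quad(m>0),\qquad q(m')-q(m)\le C(m'-m)\,m^{\beta-2}\quad(m'\ge m\ge1).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:matern}.\end{proof}

\begin{lem}\label{lem:hold}
Let the sensors be redrawn with period $\tau\in(0,\infty]$. Let $\eta>0$, and let $J$ be a set of indices with $\eta\le\kappa N\nu_i\le1$ for $i\in J$. There is an absolute constant $c_0>0$ such that, for every $j$,
\[
\sum_{i\in J}\E\|P_N^{1/2}W_jP_Nx_i(0)\|^2\ge c_0\,\eta^2\,\hat\tau\,\frac{|J|(|J|-1)}{N^2}.
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:hold}.\end{proof}

\begin{thm}\label{thm:sharp}\textbf{[Cost of Randomized Sensing]}
Under Assumptions~\ref{as:ind} and~\ref{as:mat}, the following hold once $m_*$ exceeds a threshold that does not depend on $\tau$ or on the motion.
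\begin{enumerate}
\item[(a)] For every motion with correlation time $\tau\in[0,\infty]$,
\[
N_*-m_*\le C\,\hat\tau\,m_*^{\beta}+1 .
\]
\item[(b)] If the sensors are redrawn with period $\tau\in(0,\infty]$, then
\[
N_*-m_*\ge c\,\hat\tau\,m_*^{\beta}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Lemma~\ref{lem:matern} gives $\eps(m)\le C\hat\tau m^{\beta-1}$ for $m>0$. Also $\eps(0)\le C\hat\tau$. Thus $\Lambda(m)\le C\hat\tau m^\beta$ for $m\ge1$, and \eqref{eq:count} applies.

(b) We first bound $R_N$ from below. Since $\omega\ge c\mu$, $\ell(N)\le\ell(0)$, and the $\psi_i$ are orthonormal in $L^2(\mu)$, \eqref{eq:R} gives
\begin{equation}\label{eq:Rmodes}
R_N\ge c\sum_{j=1}^N\sum_i\nu_i\,\E\|P_N^{1/2}W_jP_Nx_i(0)\|^2 .
\end{equation}
Write the eigenvalue bounds as $c_1i^{-1/\beta}\le\nu_i\le c_2i^{-1/\beta}$. Let $J$ be the set of integers in $[i_0,2i_0]$, where $i_0=(c_2\kappa N)^\beta$. On $J$ we have $\eta\le\kappa N\nu_i\le1$ with $\eta=2^{-1/\beta}c_1/c_2$, and $|J|-1\ge cN^\beta$ for large $N$. Keeping only $i\in J$ in \eqref{eq:Rmodes} and using Lemma~\ref{lem:hold}, we obtain
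\[
R_N\ge c\,N\cdot\frac{\eta}{\kappa N}\cdot\hat\tau\,\frac{|J|(|J|-1)}{N^2}\ge c\,\hat\tau N^{2\beta-2}.
\]
By \eqref{eq:count} and (a), $m_*\le N_*\le2m_*$ when $m_*$ is large. By Theorem~\ref{thm:clarity}, $q(m_*)\le\bar q_{N_*}\le q(N_*)-R_{N_*}$. Together with Lemma~\ref{lem:matern}, this yields
\[
c\,\hat\tau\,(2m_*)^{2\beta-2}\le R_{N_*}\le q(N_*)-q(m_*)\le C(N_*-m_*)\,m_*^{\beta-2},
\]
which is (b).
\end{proof}

\begin{rem}
The field in \cite{wang} has $d=2$ and $\alpha=1/2$, so $\beta=2/3$. With locations redrawn every $\Delta t$, the averaged model underestimates the requirement by a number of sensors of order $\min\{\Delta t,l_t\}\,m_*^{2/3}$, up to rounding. For any fixed $\Delta t>0$, this shortfall is unbounded as the target tends to one, although it is a vanishing fraction of $m_*$.
\end{rem}

\section{Conclusions}

For independent sensors with a common location distribution, the averaged Riccati equation bounds the expected Kalman--Bucy covariance from below at the true number of sensors and from above at an explicit smaller number. The trajectories may have any temporal dependence. For the fields of Section~5, this gives a certified sensor count that is asymptotically exact. Its correction term has the right order for rough Mat\'ern kernels with static or periodically redrawn sensors.

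We have not identified the leading constant of the correction, nor its exact order for smoother kernels or for a prescribed continuous motion. Trajectories that react to the measured values also lie outside the present analysis.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

For $b$ of compact support, \eqref{eq:S} gives
\[
\int b^\top\xi_u\,dt=\Big\langle u,\int b^\top x\,dt\Big\rangle\le\|u\|\Big(\int b^\top Sb\,dt\Big)^{1/2}.
\]
Take $b=S^{-1}\xi_u$ on a compact interval and zero elsewhere, and let the interval increase to $\Ic$. This proves the first claim.

Let the observations be $dy=H(t)x\,dt+dv$, with $v$ standard and $H^\top H=M$. Define the bounded operator $L:\Hc\to L^2(\Ic)$ by $Lu=H\xi_u$, so that $L^*L=X[M]$. The closed linear span of the observations consists of the variables $\int b^\top dy=L^*b+\int b^\top dv$ with $b\in L^2(\Ic)$. All variables are jointly Gaussian, so the posterior variance of $u$ is
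\[
\min_b\big\{\|u-L^*b\|^2+\|b\|^2\big\}=\ip{u}{(I+L^*L)^{-1}u}.
\]
The minimum is attained at $b=L(I+L^*L)^{-1}u$. Functions of compact support are dense in $L^2(\Ic)$, so the value on $(-\infty,T]$ is the limit of the values on $[t_0,T]$ as $t_0\to-\infty$. This justifies \eqref{eq:rep} in the steady-state case as well. \qed

\subsection{Proof of Lemma~\ref{lem:fluct}}\label{app:fluct}

The definition of $\ell$ implies $g(p)\preceq\ell(m)(S^{-1}+m\bar g(t))$ for all $p$ and $t$. By Lemma~\ref{lem:path},
\[
\ip{u}{X_ju}\le\ell(m)\int_\Ic\xi_u^\top(S^{-1}+m\bar g)\xi_u\,dt\le\ell(m)\ip{u}{P_m^{-1}u}.
\]
This is the first claim. It says that $Y=P_m^{1/2}X_jP_m^{1/2}$ satisfies $0\preceq Y\preceq\ell(m)I$. Hence $Y^2\preceq\ell(m)Y$, that is, $X_jP_mX_j\preceq\ell(m)X_j$. Consequently
\[
\E[W_jP_mW_j]=\E[X_jP_mX_j]-\bar XP_m\bar X\preceq\ell(m)\bar X .
\]

Now let $\tau<\infty$ and fix $u$. Define the $\Hc$-valued random elements
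\[
z_t=\xi_u(t)^\top g(r_j(t))\,x(t),\qquad \tilde z_t=P_m^{1/2}(z_t-\E z_t).
\]
Then $X_ju=\int_\Ic z_t\,dt$ and $P_m^{1/2}W_ju=\int_\Ic\tilde z_t\,dt$. On an infinite window these integrals are norm limits of integrals over $[t_0,T]$, and the latter are uniformly bounded by Lemma~\ref{lem:path}. It therefore suffices to carry out the estimate below for those integrals.

For any vector $c$, the number $\ip{c^\top x(t)}{P_m\,c^\top x(t)}$ is the posterior variance of $c^\top x(t)$ in the averaged model, given the whole window. Discarding the observations after $t$ shows that it is at most $c^\top\Delta_m(t)c$. Taking $c=g(r_j(t))\xi_u(t)$ gives
\[
\ip{z_t}{P_mz_t}\le V(m)\,|h(r_j(t))\xi_u(t)|^2 .
\]
Thus $e(t):=\E\|\tilde z_t\|^2\le V(m)\,\xi_u(t)^\top\bar g(t)\xi_u(t)$.

Apply \eqref{eq:tau} to each coordinate of $\tilde z_t$ and $\tilde z_s$ in an orthonormal basis of $\Hc$, and sum using Cauchy--Schwarz. This gives $\E\ip{\tilde z_t}{\tilde z_s}\le\rho(t,s)\sqrt{e(t)e(s)}$. Since $\rho$ is symmetric,
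\[
\E\|P_m^{1/2}W_ju\|^2\le\iint\rho(t,s)\,\frac{e(t)+e(s)}2\,dt\,ds\le\tau\int_\Ic e(t)\,dt\le\tau V(m)\ip{u}{\bar Xu}.
\]
The two estimates together prove the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

For $X\succeq0$ and all $u,b\in\Hc$,
\begin{equation}\label{eq:var}
\ip{u}{(B+X)^{-1}u}\le\ip{u-Xb}{B^{-1}(u-Xb)}+\ip{b}{Xb}.
\end{equation}
Indeed, the right side is convex in $b$. At $b=(B+X)^{-1}u$ its gradient vanishes and its value equals the left side.

Use \eqref{eq:var} with $X=X_j$ and a deterministic $b$. Averaging first over $B$ and then over $X_j$ gives
\begin{align*}
\E\ip{u}{(B+X_j)^{-1}u}
&\le\E\ip{u-X_jb}{P_m(u-X_jb)}+\ip{b}{\bar Xb}\\
&=\ip{u-\bar Xb}{P_m(u-\bar Xb)}+\ip{b}{\E[W_jP_mW_j]b}+\ip{b}{\bar Xb}\\
&\le\ip{u-\bar Xb}{P_m(u-\bar Xb)}+\zeta^{-1}\ip{b}{\bar Xb}.
\end{align*}
The equality uses $\E W_j=0$, and the last step is Lemma~\ref{lem:fluct}. Choose $b=\zeta y$ with $y=P_{m+\zeta}u$. Then $u-\bar Xb=P_m^{-1}y$, and the last line equals
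\[
\ip{y}{(P_m^{-1}+\zeta\bar X)y}=\ip{u}{P_{m+\zeta}u}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:jensen}}\label{app:jensen}

Let $W=\sum_jW_j$ and $B=P^{-1}+W=B_0+\sum_jX_j$. For every $z\in\Hc$ we have $\ip{u}{B^{-1}u}\ge2\ip uz-\ip z{Bz}$. Put $y=Pu$ and take $z=y-\zeta PWy$, with $\zeta\in\R$. Expanding gives
\[
\ip{u}{B^{-1}u}\ge\ip u{Pu}-\ip y{Wy}+(2\zeta-\zeta^2)\ip{Wy}{PWy}-\zeta^2\ip{PWy}{WPWy}.
\]
The second term has mean zero. In the third and fourth, expand $W$ as a sum. A product in which some index occurs exactly once has mean zero, because the $W_j$ are independent and centered. Writing $\Gamma=\sum_j\E\ip{W_jy}{PW_jy}$, we find
\[
\E\ip{Wy}{PWy}=\Gamma,\qquad
\E\ip{PWy}{WPWy}=\sum_j\E\ip{PW_jy}{W_jPW_jy}\le\ell(N)\,\Gamma .
\]
The inequality uses $W_j\preceq X_j\preceq\ell(N)P_N^{-1}\preceq\ell(N)P^{-1}$. Hence
\[
\E\ip u{B^{-1}u}\ge\ip u{Pu}+\big(2\zeta-(1+\ell(N))\zeta^2\big)\Gamma,
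\]
and we take $\zeta=1/(1+\ell(N))$. \qed

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

Sufficiency is immediate. Assume \eqref{eq:old} and let $K=\Sigma-\bar\Sigma$. Conditioning on $\Sigma(t)$ in the Riccati equation gives
\[
\dot{\bar\Sigma}=\Ric_{\bar G}(\bar\Sigma)-\E[K\bar GK]\quad\text{for almost every }t.
\]
By \cite[Thm.~4]{wang}, $\bar\Sigma\preceq\Delta_N$, and by Theorem~\ref{thm:main}, $\bar\Sigma\succeq\Delta_N$. So $\bar\Sigma=\Delta_N$, and $\E[K\bar GK]=0$ almost everywhere. By continuity, almost surely $\bar GK(t)=K(t)\bar G=0$ for all $t$.

Since $G(t)\succeq0$ has mean $\bar G$, we have $\ker\bar G\subseteq\ker G(t)$ almost surely. Thus, almost surely and for almost every $t$, $GK=0$ and
\[
\dot K=AK+KA^\top-\Delta_N(G-\bar G)\Delta_N .
\]
Multiplying by $\bar G$ on both sides gives $\bar G\Delta_N(G-\bar G)\Delta_N\bar G=0$.

Because $\Sigma_0\succ0$, we have $\Delta_N(t)\succ0$, and hence $\R^n=\operatorname{range}(\Delta_N\bar G)\oplus\ker\bar G$. The symmetric matrix $G-\bar G$ has zero bilinear form on the first summand and annihilates the second. It is therefore zero. \qed

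\subsection{Proof of Proposition~\ref{prop:closed}}\label{app:closed}

We have $\Hc=\bigoplus_i\Hc_i$, where $\Hc_i$ is generated by the process $x_i$. Since $\int_\R e^{-a|s|}ds=2/a$, \eqref{eq:S} holds in each coordinate with $S=2/a$, and hence for $\ell^2$-valued $b$. For fixed $t$ the $x_i(t)$ are orthonormal. Thus $\xi_u(t)\in\ell^2$, and $c^\top x(t)\in\Hc$ for every $c\in\ell^2$. The proofs of Lemmas~\ref{lem:path}--\ref{lem:jensen} and Theorem~\ref{thm:main} now apply with $\ell^2$ in place of $\R^n$, where $\Sigma$ and $\Delta_m$ denote the posterior covariances in \eqref{eq:rep}.

Because $\bar g$ is diagonal, $\bar X$ and $P_m$ preserve each $\Hc_i$. Let $y=P_mx_i(0)$, let $\xi$ be the $i$th entry of $\xi_y$, and put $\lambda=m\lambda_i$. The case $\lambda=0$ is immediate, so let $\lambda>0$. Pairing $y+m\bar Xy=x_i(0)$ with $x_i(t)$ gives
\[
\xi(t)+\lambda\int_{-\infty}^0e^{-a|t-s|}\xi(s)\,ds=e^{at},\qquad t\le0 .
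\]
The integral operator is positive, so this equation has exactly one solution in $L^2$. For $b>a$,
\[
\int_{-\infty}^0e^{-a|t-s|}e^{bs}\,ds=\frac{e^{at}}{b-a}-\frac{2a\,e^{bt}}{b^2-a^2}.
\]
Hence $\xi(t)=\delta e^{bt}$ with $b^2=a^2+2a\lambda$ and $\delta=(b-a)/\lambda=\varphi(2\lambda/a)$. This proves \eqref{eq:profile}. Setting $t=0$ gives $\Delta_m(0)$, and $\Delta_m$ is constant in time by stationarity. The formulas for $\ell$ and $V$ follow from \eqref{eq:eps}. \qed

\subsection{Proof of Lemma~\ref{lem:matern}}\label{app:matern}

Let $s=\alpha+d/2$, so that $\beta=d/(2s)$. We use two standard facts about the Mat\'ern kernel on a box. Its reproducing kernel Hilbert space is $H^s(D)$, with an equivalent norm $\|\cdot\|_k$ (see \cite[Sec.~2]{kanagawa}). Its eigenvalues with respect to Lebesgue measure lie between two positive multiples of $i^{-2s/d}$ \cite{widom}. The $\nu_i$ are the eigenvalues of the quadratic form $\|F\|^2_{L^2(\mu)}$ on this space. By the min--max principle and the density bounds, they satisfy the same estimates.

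\emph{Bound on $\ell$.} There is an extension operator from $D$ to $\R^d$ that is bounded on both $L^2$ and $H^s$ (\cite[Ch.~VI]{stein} and interpolation). Splitting the Fourier integral of the extension at radius $R>0$ and applying Cauchy--Schwarz gives
\[
\|F\|_\infty^2\le C\big(R^d\|F\|^2_{L^2(\mu)}+R^{d-2s}\|F\|_k^2\big).
\]
With $R^{2s}=\kappa m$, the right side is $C(\kappa m)^{\beta-1}\big(\|F\|_k^2+\kappa m\|F\|^2_{L^2(\mu)}\big)$. Expanding $F$ in the orthonormal basis $\sqrt{\nu_i}\,\psi_i$ shows that
\[
\sum_i\frac{\nu_i\psi_i(p)^2}{1+\kappa m\nu_i}=\sup_{F\ne0}\frac{F(p)^2}{\|F\|_k^2+\kappa m\|F\|^2_{L^2(\mu)}} .
\]
Hence $\ell(m)\le Cm^{\beta-1}$ for all $m>0$.

\emph{Bound on $V$.} We have
\[
\varphi(y)\le\frac2{\sqrt{1+y}}=\frac4\pi\int_0^{\pi/2}\frac{d\vartheta}{1+y\sin^2\vartheta}.
\]
By \eqref{eq:field},
\[
V(m)\le C\int_0^{\pi/2}\ell(m\sin^2\vartheta)\,d\vartheta\le Cm^{\beta-1}\int_0^{\pi/2}(\sin\vartheta)^{2\beta-2}\,d\vartheta .
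\]
The last integral is finite because $\beta>1/2$.

\emph{Bound on $q$.} The map $z\mapsto1/(1+z)$ is $1$-Lipschitz on $[0,\infty)$. Also $\omega\le C\mu$ and $|\varphi'(y)|\le(1+y)^{-3/2}$. Therefore
\[
q(m')-q(m)\le C(m'-m)\sum_i\frac{\nu_i^2}{(1+\kappa m\nu_i)^{3/2}} .
\]
The sum is at most
\[
(\kappa m)^{-3/2}\sum_{i\le m^\beta}\nu_i^{1/2}+\sum_{i>m^\beta}\nu_i^2\le Cm^{-3/2}m^{\beta-1/2}+Cm^{\beta-2},
\]
where $\beta>1/2$ is used in the first term. \qed

\subsection{Proof of Lemma~\ref{lem:hold}}\label{app:hold}

Fix $i\in J$ and let $y=P_Nx_i(0)$. Since $2N\lambda_i/a=\kappa N\nu_i\le1$, the constants in \eqref{eq:profile} satisfy $\delta_i\ge\varphi(1)$ and $b_i\le\sqrt2\,a$.

Let $U$ range over the holding intervals of sensor $j$, intersected with $(-\infty,0]$, and let $r_U$ be the location on $U$. By \eqref{eq:profile}, the component of $W_jy$ in $\Hc_{i'}$ is
\[
\delta_i\sum_U\Big(h_i(r_U)h_{i'}(r_U)-\int h_ih_{i'}\,d\mu\Big)\int_Ue^{b_it}x_{i'}(t)\,dt .
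\]
The summands are independent and centered. For $i'\in J$, we have $N\bar X\preceq\kappa N\nu_{i'}I\preceq I$ on $\Hc_{i'}$, so $P_N\succeq\frac12I$ there. Since $P_N$ preserves each $\Hc_{i'}$,
\begin{equation}\label{eq:hold}
\E\|P_N^{1/2}W_jy\|^2\ge\frac{\varphi(1)^2}2\sum_{i'\in J}\Var_\mu(h_ih_{i'})\sum_U\int_U\!\int_Ue^{b_i(t+s)-a|t-s|}\,dt\,ds .
\end{equation}

For $t,s\in[-1/a,0]$, the integrand is at least $e^{-2\sqrt2-1}\ge e^{-4}$. At most $2+1/(a\tau)\le3/\hat\tau$ holding intervals meet $[-1/a,0]$. By Cauchy--Schwarz, the squared lengths of their intersections with it sum to at least $\hat\tau/(3a^2)$. The sum over $U$ in \eqref{eq:hold} is thus at least $e^{-4}\hat\tau/(3a^2)$.

Finally, $\int h_ih_{i'}\,d\mu$ equals $\lambda_i$ if $i=i'$ and zero otherwise. By Jensen's inequality,
\[
\sum_{i,i'\in J}\Var_\mu(h_ih_{i'})=\int\Big(\sum_{i\in J}h_i^2\Big)^2d\mu-\sum_{i\in J}\lambda_i^2
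\ge\sum_{\substack{i,i'\in J\\ i\ne i'}}\lambda_i\lambda_{i'}\ge|J|(|J|-1)\Big(\frac{\eta a}{2N}\Big)^2 .
\]
Summing \eqref{eq:hold} over $i\in J$ proves the lemma with $c_0=\varphi(1)^2e^{-4}/24$. \qed

\end{document}
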